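# Isoperimetry in Every Codimension through Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary of a convex polytope in $\mathbb R^d$ contains a natural object of each codimension $1\le k\le d-1$: the union of the faces of codimension $k$, weighted by their external angles. We ask whether a diffusion confined to this skeleton can be trapped behind a bottleneck, and show that it cannot. The Cheeger constant of the skeleton is at least $c/(\sqrt k\,D)$, where $D$ is the diameter of the polytope, and the factor $\sqrt k$ is optimal. It is also at least $c\,k^{-3/2}$ times the Cheeger constant of the polytope. Neither bound depends on the dimension, the number of faces or their shapes.

The same inequalities follow for the curvature measures of every convex body. The main step is a statement about random projections: the part of the skeleton that is seen from a single random shadow retains, on average, a universal fraction of the variance of every function.

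## 1 Introduction

Narayanan and Niyogi [17] turn uniform samples from a convex body $K$ into almost uniform samples from $\partial K$, by giving a point a small Gaussian displacement and recording where it leaves. They regard hypersurfaces as a first case of the problem of sampling sets of arbitrary codimension. Such sets are already present in their setting. Their boundary consists of finitely many smooth pieces. The pieces meet in seams of codimension two, the seams meet in codimension three, and so on. Their analysis discards all of these as null sets.

The seams carry a canonical measure. Draw a uniform point from the $t$-neighbourhood of a polytope, and move it to the nearest point of the polytope. Conditioned on landing inside a face of codimension $k$, its law does not depend on $t$. It is volume on each face, weighted by the external angle. Up to normalization this is Federer's curvature measure [10], which is defined for every convex body. On a smooth hypersurface it is area for $k=1$, and area weighted by mean curvature for $k=2$.

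Can these measures be sampled by a diffusion that stays on their support? The obstruction would be a bottleneck, so the question is one of isoperimetry. For the body itself, the Cheeger constant is at least $2/D$ [9]. It is also at least $c/\sqrt{\|\Sigma\|}$, where $\Sigma$ is the covariance matrix, by the recently proved conjecture of Kannan, Lovász and Simonovits ([13], see [5]). For $k=1$, a bound $c/D$ holds because a convex hypersurface has non-negative curvature (see [16]). Isoperimetry on $\partial K$ underlies the analysis of stochastic billiards by Dieker and Vempala [8], and Kolesnikov and Milman [14] bound the spectral gap of $\partial K$ using averages of inverse curvatures.

For $k\ge2$ the curvature methods do not apply. A skeleton branches, and on a smooth body the density may vanish on open sets. The closest results that we know of come from the Alexandrov–Fenchel inequality. It gives spectral gaps for certain weighted graphs attached to polytopes [12, 18], and Poincaré-type inequalities for smooth bodies with curvature-dependent energies [7]. For the diffusion operators associated with curvature measures there are upper bounds on the first eigenvalue [1], and lower bounds for $k=2$ under pinching assumptions [2]. We have not found an isoperimetric inequality for curvature measures that holds in every codimension.

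### 1.1 Summary of Main Results

(i) Let $\mu_k$ be the normalized measure on the skeleton of codimension $k$ of a polytope $P$, and let $h$ denote the Cheeger constant. Our main result (Theorem 1) is

$$h(\mu_k)\ \ge\ c\,\max\Big\{\frac1{\sqrt k\,D},\ \frac{h(P)}{k^{3/2}}\Big\}.$$

The first bound has the optimal dependence on $k$. With [5], the second gives $h(\mu_k)\ge c\,k^{-3/2}\|\Sigma\|^{-1/2}$; this is our only use of [5]. We show that the exponent $3/2$ cannot be lowered below $1$, but we do not determine its best value. The case $k=d$ is excluded because the vertices form a disconnected set.

(ii) Linear programming lifts a $(d-k)$-dimensional projection of $P$, which we call a shadow, into the skeleton. The lifts of one shadow may cover very little. For the graph of the cube they cover fewer than $2d^2$ of the $d2^{d-1}$ edges. Nevertheless, they retain on average $1/90$ of the variance of every function (Theorem 2).

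(iii) The inequalities pass to arbitrary convex bodies (Theorem 3). On a smooth convex hypersurface they bound the relaxation time of the natural diffusion for each curvature measure, with no bound on the curvature.

Several ingredients are borrowed. The lifts are the coherent sections of Billera and Sturmfels [4], and their average is a local form of Kubota's formula [19]. Controlling a map into a skeleton by averaging over projections goes back to Federer and Fleming [11]. Tracking variance under successive conditionings is the method that Chen and Eldan [6] call conservation of variance. Our use of the Alexandrov–Fenchel inequality parallels the use of log-concave polynomials in [3].

### 1.2 Notation

The letters $c,C$ denote positive universal constants. Convex bodies and polytopes have non-empty interior. Throughout, $1\le k\le d-1$ and $j=d-k$. We write $K|E$ for the orthogonal projection of $K$ on a subspace $E$, and $[u_1,\dots,u_r]$ for the $r$-volume of the parallelotope spanned by $u_1,\dots,u_r$. The indicator of an event is $\mathcal I[\cdot]$.

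For a face $F$ of $P$, let $L_F$ be the linear subspace parallel to $F$, and let $N_F\subseteq L_F^\perp$ be its cone of outer normals. The external angle $\gamma_F$ is the fraction of the unit sphere of $L_F^\perp$ that lies in $N_F$.

**Definition 1.** *The skeleton of codimension $k$ is the union of the $j$-dimensional faces of $P$. It carries the measure*

$$\Phi_k(S):=\sum_{\dim F=j}\gamma_F\,\mathrm{vol}_j(S\cap F),$$

*and $\mu_k$ is the corresponding probability measure.*

The measure $\Phi_k$ extends to all compact convex sets, and is weakly continuous in the Hausdorff metric [19, Ch. 4].

**Definition 2.** *The Cheeger constant $h(\mu_k)$ is the largest $h$ such that*

$$h\,\inf_{m\in\mathbb R}\int|f-m|\,d\mu_k\le\int\|\nabla f\|\,d\mu_k$$

*for all Lipschitz $f$ on the skeleton, where the gradient is taken within each face. For a convex body $\Omega$, we define $h(\Omega)$ in the same way from the uniform distribution.*

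In particular, suppose that the skeleton is partitioned into $S_1,S_2,S_3$, and that every path in the skeleton from $S_1$ to $S_2$ has length at least $t$. Then $\mu_k(S_3)\ge t\,h(\mu_k)\min\{\mu_k(S_1),\mu_k(S_2)\}$.

Let $X$ be uniform in a convex body $\Omega$, and put $\Delta(\Omega):=\sup_\phi\inf_m\mathbb E|\phi(X)-m|$, where $\phi$ ranges over 1-Lipschitz functions. We use three known facts.

- **(F1)** $h(\Omega)\ge 2/\mathrm{diam}\,\Omega$ (Dyer and Frieze [9]).
- **(F2)** $c\le h(\Omega)\Delta(\Omega)\le1$ (E. Milman [16]).
- **(F3)** If $\phi$ is 1-Lipschitz with median $m$, then $\mathbb P[|\phi(X)-m|>t]\le e^{-h(\Omega)t}$. This is the Cheeger inequality integrated along the level sets of $\phi$.

## 2 Isoperimetry on the Skeleton of a Polytope

**Theorem 1.** *Let $P\subset\mathbb R^d$ be a polytope of diameter $D$. Let $h_*$ be the infimum of $h(P|E)$ over subspaces $E$ of dimension $d-k$.*

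1. *We have $\displaystyle h(\mu_k)\ge\frac{h_*}{1620\sqrt k}\ge\frac1{810\sqrt k\,D}$.*
2. *We have $h(\mu_k)\ge c\,h(P)/k^{3/2}$.*
3. *For every $k$ there is a polytope with $h(\mu_k)\le4/(\sqrt k\,D)$. For all $k<d$ there is a polytope in $\mathbb R^d$ with $h(\mu_k)\le C\,h(P)/k$.*

### 2.1 Algorithm Ssample

The following procedure generates $\mu_k$. We use it as a tool in the proof and do not analyze its running time.

Let $U$ be a $d\times k$ matrix with columns $u_1,\dots,u_k$, and let $U^\perp$ be the orthogonal complement of their span. Put

$$\Omega_U:=P|U^\perp,\qquad w(U):=[u_1,\dots,u_k]\,\mathrm{vol}_j(\Omega_U).$$

**Algorithm 1** *Ssample*

1. Draw $U$ with density proportional to $w(U)$ with respect to the standard Gaussian measure.
2. Draw $y$ uniformly from $\Omega_U$. Independently, draw an index $i\in\{1,\dots,k\}$ and a sign $\varepsilon$ uniformly.
3. Maximize $\varepsilon s_i$ over $\{s\in\mathbb R^k: y+Us\in P\}$.
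4. Output $Z=z_{U,i,\varepsilon}(y):=y+Us$, where $s$ is the maximizer.

We write $\mathbb E$ for expectation over this procedure, and $\mathbb E_0$ for expectation when $U$ is an unweighted standard Gaussian matrix.

### 2.2 Correctness

For a $j$-face $F$, let $A_F:L_F^\perp\to\mathbb R^k$ be the restriction of $U^T$. Under $\mathbb E_0$ it is a standard Gaussian $k\times k$ matrix, in any orthonormal basis of $L_F^\perp$. Put $\beta_k:=\mathbb E_0|\det A_F|$.

**Lemma 1.** *For almost every $U$, the maps $z_{U,i,\varepsilon}$ are well defined, Lipschitz and piecewise affine, and all $2k$ of them agree on $\partial\Omega_U$. The image of $z_{U,i,\varepsilon}$ is a union of faces of dimension at most $j$. It contains the $j$-face $F$ if and only if $\varepsilon A_F^{-1}e_i\in N_F$.*

**Proof:** Almost surely, for every face $F$ and every set of columns of $U$, the sum of $L_F$ and the span of those columns is either direct or all of $\mathbb R^d$.

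Let $z$ be in the relative interior of a face $F$. By linear programming duality, $z$ is optimal in its fibre if and only if $U^Tn=\varepsilon e_i$ for some $n\in N_F$. Such an $n$ is non-zero and orthogonal to $L_F+\mathrm{span}(u_l:l\ne i)$. This sum is therefore direct, and $\dim F\le j$.

If two points are optimal in one fibre, apply this to their midpoint. Their difference lies in $L_F\cap\mathrm{span}(u_l:l\ne i)$, so they coincide. Normal cones grow on passing to subfaces, so the optimal points form a union of closed faces. This union projects bijectively onto the convex set $\Omega_U$. The inverse is affine on the image of each face, and hence Lipschitz.

If $y\in\partial\Omega_U$, every point of the fibre over $y$ has a non-zero normal in $U^\perp$. The midpoint argument, now with all $k$ columns, shows that the fibre is a single point. □

For $S\subseteq F$, the quantities $[u_1,\dots,u_k]\,\mathrm{vol}_j(S|U^\perp)$ and $|\det A_F|\,\mathrm{vol}_j(S)$ both equal the volume of $S+U[0,1]^k$. Thus, for measurable $\Psi\ge0$,

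$$\mathbb E[\Psi(U,Z)\mid i,\varepsilon]=\frac1{\mathbb E_0w}\sum_{\dim F=j}\int_F\mathbb E_0\Big[|\det A_F|\;\mathcal I[\varepsilon A_F^{-1}e_i\in N_F]\;\Psi(U,z)\Big]dz.\tag{1}$$

Fix $F$, and let $O$ be an orthogonal map that fixes $L_F$ pointwise. Replacing $U$ by $OU$ preserves the Gaussian measure and $|\det A_F|$, and it replaces $A_F^{-1}$ by $OA_F^{-1}$. If $\Psi(\cdot,z)$ is invariant under these maps, averaging over $O$ replaces the indicator in (1) by $\gamma_F$. Taking $\Psi$ independent of $U$, we find that **$Z$ has law $\mu_k$**, and that $\mathbb E_0w=\beta_k\Phi_k(P)$.

### 2.3 The Isoperimetric Inequality

The principal ingredient is the next theorem, which is proved in Section 3.

**Theorem 2.** *For every bounded measurable function $\phi$ on the skeleton,*

$$\mathrm{Var}\,\phi(Z)\le90\;\mathbb E\,\mathrm{Var}\big(\phi(Z)\mid U\big).$$

Equivalently, the Markov chain on the skeleton that draws $U$ given $Z$, and then a new $Z$ given $U$, has spectral gap at least $1/90$.

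We also need three lemmas. Their proofs follow the proof of the theorem.

**Lemma 2.** *Let $f$ be Lipschitz on the skeleton and let $G=f\circ z_{U,i,\varepsilon}$. Then $\mathbb E\|\nabla G(y)\|\le3\sqrt k\int\|\nabla f\|\,d\mu_k$.*

**Lemma 3.** *If $G$ is Lipschitz on a convex body $\Omega$ and vanishes on $\partial\Omega$, then $h(\Omega)\int_\Omega|G|\le2\int_\Omega\|\nabla G\|$.*

**Lemma 4.** *If $K\subset\mathbb R^d$ is a convex body and $\dim E=d-k$, then $h(K|E)\ge c\,h(K)/k$.*

**Proof of parts (1) and (2) of Theorem 1:** Obtain $Z'$ by repeating steps 2–4 with the same $U$, and obtain $Z''$ from an independent run. For $\phi=\mathcal I[f>t]$, Theorem 2 reads

$$\mathbb E|\phi(Z)-\phi(Z'')|\le90\,\mathbb E|\phi(Z)-\phi(Z')|.$$

Integrating over $t$ gives

$$\inf_m\int|f-m|\,d\mu_k\le\mathbb E|f(Z)-f(Z'')|\le90\,\mathbb E|f(Z)-f(Z')|.\tag{2}$$

Write $f(Z)=G(y)$ and $f(Z')=G'(y')$. By Lemma 1, $G-G'$ vanishes on $\partial\Omega_U$. Apply the Cheeger inequality of $\Omega_U$ to $G$, and Lemma 3 to $G-G'$. This gives

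$$\begin{aligned}\mathbb E|f(Z)-f(Z')|&\le\mathbb E|G(y)-G(y')|+\mathbb E|G(y')-G'(y')|\\&\le\frac{2}{h_*}\mathbb E\|\nabla G(y)\|+\frac4{h_*}\mathbb E\|\nabla G(y)\|.\end{aligned}$$

By Lemma 2 and (2), $h(\mu_k)\ge h_*/(90\cdot6\cdot3\sqrt k)$. Now (F1) completes part (1), and Lemma 4 gives part (2). □

**Proof of Lemma 2:** Let $z\in F$ be a point of differentiability of $f$. Put $v=\nabla f(z)\in L_F$ and $b=U^Tv$. The vector $v-A_F^{-1}b$ lies in $U^\perp$, and it has the same inner product as $v$ with every vector of $L_F$. It is therefore the gradient of $G$ at the projection of $z$. Hence

$$\|\nabla G\|\le\|v\|+\|A_F^{-1}b\|.$$

The right side is invariant under the maps $U\mapsto OU$ of Section 2.2. When we integrate it using (1), the indicator may thus be replaced by $\gamma_F$.

Under $\mathbb E_0$, the vector $b$ is Gaussian with covariance $\|v\|^2I$, and it is independent of $A_F$. Let $\zeta=|\det A_F|\,A_F^{-1}b$. By Cramer's rule, each coordinate of $\zeta$ is, up to sign, the determinant of $A_F$ with one column replaced by $b$. Its mean absolute value is therefore $\beta_k\|v\|$.

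The law of $\zeta$ is rotation invariant, and a uniform $\theta\in S^{k-1}$ has $\mathbb E|\theta_1|\ge\sqrt{2/(\pi k)}$. Thus $\mathbb E_0\|\zeta\|\le\sqrt{\pi k/2}\,\beta_k\|v\|$. Substituting in (1) proves the lemma, since $1+\sqrt{\pi k/2}\le3\sqrt k$. □

**Proof of Lemma 3:** Choose coordinates so that $\{x_1=0\}$ bisects $\Omega$. For $\eta>0$, the function $G_\eta=G\cdot\min\{1,(x_1)_+/\eta\}$ has median zero. Therefore

$$h(\Omega)\int|G_\eta|\le\int_{x_1>0}\|\nabla G\|+\frac1\eta\int_{0<x_1<\eta}|G|.$$

On each chord parallel to $e_1$, the function $G$ vanishes at both ends, so $\max|G|\le\frac12\int|\partial_1G|$. The last term above is thus at most $\frac12\int_\Omega\|\nabla G\|$. Let $\eta\to0$, and add the corresponding inequality for the other half. □

**Proof of Lemma 4:** Let $\Omega=K|E$. By Brunn's theorem, the projection of a uniform point of $K$ has density $\ell^k$, where $\ell\ge0$ is concave on $\Omega$. Consider the probability densities $\rho_0=1/\mathrm{vol}\,\Omega$ and $\rho_1=\ell^{2k}/\int\ell^{2k}$ on $\Omega$.

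We use the following results of Brenier and McCann (see [15]). There is a gradient $T$ of a convex function that carries $\rho_0$ to $\rho_1$. The map $M=(I+T)/2$ carries $\rho_0$ to a density $\rho$. Almost everywhere, $DT$ is positive semidefinite and

$$\rho(My)\det DM(y)=\rho_0=\rho_1(Ty)\det DT(y).$$

The arithmetic–geometric mean inequality gives $\det DM\ge\sqrt{\det DT}$. Cauchy–Schwarz gives $\mathrm{vol}\,\Omega\cdot\int\ell^{2k}\ge1$. Concavity gives $\ell(Ty)\le2\ell(My)$. Together,

$$\rho(My)\le\sqrt{\rho_0\,\rho_1(Ty)}\le\ell(Ty)^k\le2^k\ell(My)^k.$$

So $\rho\le2^k\ell^k$ almost everywhere.

Since $T$ is monotone, $\|My-My'\|\ge\|y-y'\|/2$. If $\phi$ is 1-Lipschitz on $\Omega$, then $\phi\circ M^{-1}$ extends to a 2-Lipschitz function $\psi$ on $E$. Regard $\psi$ as a function on $K$ through the projection, and let $m$ be its median. For $Y$ uniform in $\Omega$, (F3) gives

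$$\mathbb P[|\phi(Y)-m|>t]=\int_{|\psi-m|>t}\rho\ \le\ \min\{1,\,2^ke^{-h(K)t/2}\}.$$

Integration yields $\Delta(\Omega)\le2(k\ln2+1)/h(K)$, and (F2) finishes the proof. □

### 2.4 Optimality

**Proof of part (3) of Theorem 1:** Take $P=[0,1]^d$ with $d=k+1$, and $f=x_1$. The measure $\mu_k$ is uniform on the edges. We have $\int\|\nabla f\|\,d\mu_k=1/d$, while $\int|f-m|\,d\mu_k\ge\frac12(1-\frac1d)\ge\frac14$ for all $m$. Since $D=\sqrt d$, this gives $h(\mu_k)\le4/d\le4/(\sqrt k\,D)$.

For the second claim, let $0<\eta'\le\eta=1/(k\sqrt d)$ and

$$P=\{(x,y,s):\ 0\le x\le1,\ \ y\in[0,\eta]^{j-1},\ \ s\in[0,\eta'x]^k\}.$$

The coordinate $x$ of a uniform point has density $(k+1)x^k$. The mean distance of that point from $(1,0,0)$ is thus at most $2/k$, and $h(P)\ge ck$ by (F2). As $\eta'\to0$, the polytope tends to the box $[0,1]\times[0,\eta]^{j-1}\times\{0\}$, and $\mu_k$ tends weakly to the uniform distribution on it. Testing with $f=x$ gives $h(\mu_k)\le5$ for small $\eta'$. □

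The external angles cannot be omitted. In $\mathbb R^3$, take the convex hull of a cube and two small regular $N$-gons, placed symmetrically just above its top facet and just below its bottom facet. The total edge length tends to infinity with $N$, yet cutting four edges bisects the graph.

### 2.5 Extensions

Suppose that $\mathcal M=\partial K$ is $C^2$, with shape operator $W\succeq0$. Define the functions $S_r$ and the Newton tensors $T_r$ by

$$\det(I+sW)=\sum_rs^rS_r,\qquad\det(I+sW)\,(I+sW)^{-1}=\sum_rs^rT_r.$$

Then $\Phi_k$ has density $S_{k-1}/(k\kappa_k)$ with respect to area, where $\kappa_k$ is the volume of the unit ball of $\mathbb R^k$ [19, Ch. 4].

**Theorem 3.** *Let $K\subset\mathbb R^d$ be any convex body, of diameter $D$, and put $\Lambda=\min\{\sqrt k\,D,\ k^{3/2}/h(K)\}$.*

1. *For $f\in C^1(\mathbb R^d)$, we have $\ \inf_m\int|f-m|\,d\Phi_k\le C\Lambda\int\|\nabla f\|\,d\Phi_k$.*
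2. *If $\mathcal M=\partial K$ is $C^2$, then for $f\in C^1(\mathcal M)$,*

$$\inf_m\int_{\mathcal M}(f-m)^2S_{k-1}\le C\Lambda^2\int_{\mathcal M}\langle T_{k-1}\nabla f,\nabla f\rangle.$$

When $W\succ0$, the diffusion generated by $S_{k-1}^{-1}\,\mathrm{div}(T_{k-1}\nabla\,\cdot)$ has stationary law $\mu_k$. Part (2) says that its relaxation time is $O(\Lambda^2)$.

**Proof:** Take polytopes $P_\nu\to K$. The diameter and $\Delta$ are continuous, so (F2) gives $\Lambda(P_\nu)\le C\Lambda(K)$ for large $\nu$. Part (1) follows from Theorem 1 and weak continuity.

For part (2), extend $f$ to a $C^1$ function on $\mathbb R^d$. Apply Theorem 1 on $P_\nu$ to $(f-m)|f-m|$, where $m$ is a median, and use Cauchy–Schwarz. With $\nabla_F$ denoting the gradient within a face, we obtain

$$\inf_m\int(f-m)^2\,d\Phi_k\le C\Lambda^2\int\|\nabla_Ff\|^2\,d\Phi_k\qquad\text{on }P_\nu.\tag{3}$$

The left side converges by weak continuity. For the right side, let $p_K$ be the nearest point map onto $K$, let $B$ be the unit ball, and set

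$$J_K(t)=\int_{K+tB}\big\langle Dp_K(x)\,\nabla f(p_Kx),\ \nabla f(p_Kx)\big\rangle\,dx.$$

The 1-Lipschitz maps $p_{P_\nu}$ converge locally uniformly to $p_K$, so their derivatives converge weak-$*$. The other factors, including the indicator of the domain, converge in $L^1$. Hence $J_{P_\nu}(t)\to J_K(t)$ for every $t>0$.

Both sides are polynomials in $t$ of degree at most $d$, as we now check.

- For a polytope, $Dp$ is the projection onto $L_F$ almost everywhere on $F+N_F$. The coefficient of $t^k$ is $\kappa_k\int\|\nabla_Ff\|^2d\Phi_k$.
- At distance $s$ outside $\mathcal M$, $Dp$ equals $(I+sW)^{-1}$ on the tangent space and vanishes on the normal. The volume element is $\det(I+sW)\,ds\,dz$. The coefficient of $t^k$ is $\frac1k\int_{\mathcal M}\langle T_{k-1}\nabla f,\nabla f\rangle$.

The coefficients therefore converge, and (3) passes to the limit. □

## 3 Conservation of Variance under Shadows

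We prove Theorem 2 by revealing the columns of $U$ one at a time. Two columns are negatively correlated, by the Alexandrov–Fenchel inequality. Once the output and its normal are also known, their negative correlation is only of order $1/k^2$. These two facts force each column to be nearly independent of the output, and the resulting losses of variance are summable.

### 3.1 Preliminaries and Notation

Let $Z_k:=z_{U,k,\varepsilon}(y)$ be the output with the index fixed at $k$. Almost surely it lies in a unique $j$-face $F$. Let $n\in N_F$ be the unit vector in the direction of $\varepsilon A_F^{-1}e_k$, and let $H=(L_F+\mathbb Rn)^\perp$. This subspace has dimension $k-1$.

Let $\mathcal F_r$ be the $\sigma$-field generated by $u_1,\dots,u_r$, and let $\mathcal G_r$ be generated by $\mathcal F_r$ and $(Z_k,n)$. In Lemmas 6 and 7, $a(u)$ is a bounded Borel function of $u\in\mathbb R^d$ that may also depend on $u_1,\dots,u_r$. The three lemmas are proved in Section 3.3.

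**Lemma 5.** *Given $(Z_k,n)$, the column $u_k$ is independent of the others. It has density $p_n(u)=\sqrt{\pi/2}\,|\langle n,u\rangle|$ with respect to the standard Gaussian measure. The other columns have density proportional to $[\tilde u_1,\dots,\tilde u_{k-1}]^2$ with respect to the standard Gaussian measure on $(n^\perp)^{k-1}$, where $\tilde u_l$ is the projection of $u_l$ on $H$.*

**Lemma 6.** *If $0\le r\le k-2$ and $\mathbb E[a(u_{r+1})\mid\mathcal F_r]=0$, then $\mathbb E[a(u_{r+1})\,a(u_{r+2})]\le0$.*

**Lemma 7.** *Let $0\le r\le k-3$ and $q=k-1-r$. Then*

$$\mathrm{Cov}\big(a(u_{r+1}),a(u_{r+2})\mid\mathcal G_r\big)\ge-\frac2{(q-1)(q+2)}\,\mathrm{Var}\big(a(u_{r+1})\mid\mathcal G_r\big).$$

### 3.2 Proof of Theorem 2

Define

$$\phi_r=\mathbb E[\phi(Z_k)\mid\mathcal F_r],\qquad\sigma_r^2=\mathbb E(\phi(Z_k)-\phi_r)^2,\qquad\bar\phi(U)=\mathbb E[\phi(Z)\mid U].$$

Since $Z_k$ has law $\mu_k$, we have $\sigma_0^2=\mathrm{Var}\,\phi(Z)$. Permuting the columns preserves the law of $U$ and permutes the lifts. Hence $\bar\phi$ is symmetric in the columns, and

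$$\delta^2:=\mathbb E\,\mathrm{Var}(\phi(Z)\mid U)=\mathbb E\big(\phi(Z_k)-\bar\phi(U)\big)^2.$$

We must show that $\sigma_0^2\le90\,\delta^2$.

*The last column.* For any unit vectors $n,n'$ and a standard Gaussian $u$, a union bound shows that

$$\mathbb P\big[\min\{|\langle n,u\rangle|,|\langle n',u\rangle|\}>s\big]\ge1-2s\sqrt{2/\pi}.$$

Integrating in $s$, the Gaussian integral of $\min\{p_n,p_{n'}\}$ is at least $\pi/8$.

Given $\mathcal F_{k-1}$, let $(z,n)$ and $(z',n')$ be independent copies of $(Z_k,n)$. For every value of $u_k$,

$$(\phi(z)-\phi(z'))^2\le2(\phi(z)-\bar\phi(U))^2+2(\phi(z')-\bar\phi(U))^2.$$

Multiply by $\min\{p_n,p_{n'}\}(u_k)$ and integrate over a Gaussian $u_k$. On the right, bound the minimum by $p_n$ in the first term and by $p_{n'}$ in the second. Taking expectations and using Lemma 5, we get $\frac\pi8\cdot2\sigma_{k-1}^2\le4\delta^2$. Thus

$$\sigma_{k-1}^2\le6\,\delta^2.\tag{4}$$

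This settles $k=1$, so assume that $k\ge2$.

*The next to last column.* Write $\phi_{k-1}-\phi_{k-2}=a(u_{k-1})$. By (4) and the triangle inequality in $L^2$,

$$\|\phi_{k-2}+a(u_{k-1})-\bar\phi(U)\|_{L^2}\le(1+\sqrt6)\,\delta.$$

Exchanging the last two columns gives the same bound with $a(u_k)$ in place of $a(u_{k-1})$. Lemma 6 now yields

$$2(\sigma_{k-2}^2-\sigma_{k-1}^2)=2\,\mathbb E\,a(u_{k-1})^2\le\mathbb E\big(a(u_{k-1})-a(u_k)\big)^2\le4(1+\sqrt6)^2\delta^2\le48\,\delta^2.$$

Together with (4), this gives

$$\sigma_{k-2}^2\le30\,\delta^2.\tag{5}$$

*The remaining columns.* Let $0\le r\le k-3$ and $q=k-1-r$. Write $a=a(u_{r+1})=\phi_{r+1}-\phi_r$, and put $\hat a=\mathbb E[a\mid\mathcal G_r]$. Given $\mathcal G_r$, the columns $u_{r+1}$ and $u_{r+2}$ have the same law. Lemmas 6 and 7 therefore give

$$0\ \ge\ \mathbb E[a(u_{r+1})a(u_{r+2})]\ \ge\ \mathbb E\hat a^2-\frac2{(q-1)(q+2)}\big(\mathbb Ea^2-\mathbb E\hat a^2\big).$$

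Rearranging, $\mathbb E\hat a^2\le\frac2{q(q+1)}\mathbb Ea^2$. Since $\phi(Z_k)-\phi_r$ is $\mathcal G_r$-measurable,

$$\mathbb Ea^2=\mathbb E[a\,(\phi(Z_k)-\phi_r)]=\mathbb E[\hat a\,(\phi(Z_k)-\phi_r)]\le\Big(\frac2{q(q+1)}\mathbb Ea^2\Big)^{1/2}\sigma_r.$$

Hence $\sigma_r^2-\sigma_{r+1}^2=\mathbb Ea^2\le\frac2{q(q+1)}\sigma_r^2$. The product over $r$ telescopes:

$$\sigma_{k-2}^2\ge\sigma_0^2\prod_{q=2}^{k-1}\frac{(q-1)(q+2)}{q(q+1)}=\frac{k+1}{3(k-1)}\,\sigma_0^2\ge\frac{\sigma_0^2}3.$$

With (5), this proves the theorem. □

### 3.3 Proofs of the Lemmas

**Proof of Lemma 5:** In (1), take $i=k$ and sum over $\varepsilon$. Let $x_l$ be the projection of $u_l$ on $L_F^\perp$. The vector $A_F^{-1}e_k$ spans the line in $L_F^\perp$ orthogonal to $x_1,\dots,x_{k-1}$. The cone $N_F$ contains no line. So the two indicators add up to the indicator that this line has a unit vector $n$ in $N_F$, a condition that does not involve $u_k$. Moreover,

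$$|\det A_F|=[x_1,\dots,x_{k-1}]\;|\langle n,u_k\rangle|.$$

This proves the assertions about $u_k$.

For $k\ge2$, the linear Blaschke–Petkantschin formula [20, Theorem 7.2.1] states that, for measurable $\psi\ge0$ and a constant $b_k$,

$$\int_{(\mathbb R^k)^{k-1}}\psi\,dx=b_k\int_{S^{k-1}}\int_{(n^\perp)^{k-1}}\psi\,[x_1,\dots,x_{k-1}]\,dx\,dn.$$

Apply it in $L_F^\perp$. Given $n$, it places the $x_l=\tilde u_l$ in $H$, and supplies a second factor $[x_1,\dots,x_{k-1}]$. The components of the $u_l$ in $L_F$ do not enter the weight, so they remain independent standard Gaussians. □

**Proof of Lemma 6:** We use standard properties of mixed volumes $V$ [19, Ch. 5]. First,

$$w(U)=\frac{d!}{j!}\,V([0,u_1],\dots,[0,u_k],P,\dots,P),$$

where $[0,u]$ denotes a segment. For bounded $g\ge0$, let $Y_g$ be the compact convex set with support function $x\mapsto\mathbb E_0[g(u)\langle u,x\rangle_+]$, where $u$ is a standard Gaussian vector. A mixed volume is the integral of the support function of one argument against a measure determined by the others. Hence

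$$V(Y_g,\dots)=\mathbb E_0\big[g(u)\,V([0,u],\dots)\big].$$

The set $Y_1$ is a ball. Fix linearly independent $u_1,\dots,u_r$, and put

$$\mathsf V(A,A'):=V\big(A,A',[0,u_1],\dots,[0,u_r],\underbrace{Y_1,\dots,Y_1}_{k-r-2},\underbrace{P,\dots,P}_{j}\big).$$

Given $\mathcal F_r$, the pair $(u_{r+1},u_{r+2})$ has density $\mathsf V([0,u],[0,u'])/\mathsf V(Y_1,Y_1)$ with respect to the Gaussian measure. Let $A_\pm=Y_{a_\pm}$, where $a_\pm$ are the positive and negative parts of $a$. The hypothesis says that $\mathsf V(A_+,Y_1)=\mathsf V(A_-,Y_1)$.

The Alexandrov–Fenchel inequality [19, Theorem 7.3.1] states that $\mathsf V(A,A')^2\ge\mathsf V(A,A)\mathsf V(A',A')$ for compact convex $A,A'$. Apply it to $A_++sY_1$ and $A_-+sY_1$. With $t=2s\mathsf V(A_+,Y_1)+s^2\mathsf V(Y_1,Y_1)$, it becomes

$$\big(\mathsf V(A_+,A_-)+t\big)^2\ge\big(\mathsf V(A_+,A_+)+t\big)\big(\mathsf V(A_-,A_-)+t\big).$$

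Letting $s\to\infty$ gives

$$\mathsf V(A_+,A_+)-2\mathsf V(A_+,A_-)+\mathsf V(A_-,A_-)\le0.$$

The left side equals $\mathsf V(Y_1,Y_1)\,\mathbb E[a(u_{r+1})a(u_{r+2})\mid\mathcal F_r]$. □

**Proof of Lemma 7:** All expectations here are conditional on $\mathcal G_r$, and we may assume that $a(u_{r+1})$ has mean zero. Let $H_r$ be the orthogonal complement of $\tilde u_1,\dots,\tilde u_r$ in $H$. It has dimension $q$.

By Lemma 5, the $q$ columns $u_{r+1},\dots,u_{k-1}$ are Gaussians in $n^\perp$, weighted by the squared determinant of their projections on $H_r$. Integrating out all but the first two leaves a weight proportional to $\|b\|^2\|b'\|^2-\langle b,b'\rangle^2$, where $b,b'$ are the projections of $u_{r+1},u_{r+2}$.

Put $\theta=b/\|b\|$ and $\theta'=b'/\|b'\|$. Each is uniform on the unit sphere of $H_r$. The pair $(u_{r+1},u_{r+2})$ thus has density $\frac q{q-1}(1-\langle\theta,\theta'\rangle^2)$ with respect to the product of its marginals. It follows that

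$$\mathbb E[a(u_{r+1})a(u_{r+2})]=-\frac q{q-1}\,\|Q\|_{HS}^2,\qquad Q:=\mathbb E[a(u_{r+1})\,\theta\theta^T].$$

The matrix $Q$ is symmetric with trace zero, so $\mathbb E(\theta^TQ\theta)^2=\frac2{q(q+2)}\|Q\|_{HS}^2$. By Cauchy–Schwarz,

$$\|Q\|_{HS}^2=\mathbb E[a(u_{r+1})\,\theta^TQ\theta]\le\Big(\frac2{q(q+2)}\,\mathbb E\,a(u_{r+1})^2\Big)^{1/2}\|Q\|_{HS}.$$

Therefore $\|Q\|_{HS}^2\le\frac2{q(q+2)}\mathbb E\,a(u_{r+1})^2$, which gives the lemma. □
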